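# A Short Proof of Optimal Rates for Locally Private Learning with Spherical Caps

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhowmick, Duchi, Freudiger, Kapoor, and Rogers privatize a stochastic gradient by sampling its direction from a spherical cap and applying randomized response to its length. Their main convergence theorem shows that the averaged iterates are asymptotically normal, and bounds the cost of privacy in the covariance by the optimal factor $d/\min\{\varepsilon,\varepsilon^2\}$ for all $\varepsilon\le d$. We give a short proof for the same mechanism and parameters, with explicit constants. It rests on one inequality: in every dimension $d\ge3$, the unbiased cap mechanism with threshold $\gamma$ has output norm at most $2/\gamma$. This follows from the concavity of a one-dimensional distribution function, so the accuracy analysis needs no beta functions, Stirling approximation, or concentration of measure.

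## 1 Introduction

When a model is trained on data held by personal devices, the gradients that the devices send can reveal the data. Local privacy [10, 5] requires each device to randomize its message first. A mechanism $M$ is *$\varepsilon$-locally differentially private*, or $\varepsilon$-private for short, if
$$
\mathbb P(M(w)\in A)\le e^{\varepsilon}\,\mathbb P(M(w')\in A)
$$
for all inputs $w,w'$ and measurable sets $A$.

Duchi and Rogers [4] show that estimation in dimension $d$ under this constraint must in general lose a factor of order $d/(\varepsilon\wedge\varepsilon^2)$. For unit vectors, the hemisphere mechanism of Duchi, Jordan, and Wainwright [5] attains this factor when $\varepsilon\le1$. Bhowmick et al. [2] replace the hemisphere by a smaller cap, and their mechanism, PrivUnit, attains it for all $\varepsilon\le d$.

Later work reaches the same rate in other ways. Chen, Kairouz, and Özgür [3] use Kashin's representation. The shortest route we know is that of Feldman and Talwar [6], who start from the analysis of the hemisphere mechanism and divide the privacy budget among $\lceil\varepsilon\rceil$ copies of it. Both approaches change the mechanism. Asi, Feldman, and Talwar [1] prove, by symmetrization and linear programming, that PrivUnit with optimized parameters has the least variance among unbiased private mechanisms, and they introduce a Gaussian variant that is easier to analyze. Their theorem transfers the other bounds to the optimized parameters, though not to the explicit parameters of [2].

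We work in the setting of [2]. Given independent copies $X_1,X_2,\dots$ of $X$, the aim is to find the minimizer $\theta^\star$ of $L(\theta)=\mathbb E[\ell(\theta;X)]$ on $\mathbb R^d$ by the iteration
$$
\theta^{(t+1)}=\theta^{(t)}-\eta_t\,M\big(\nabla\ell(\theta^{(t)};X_t)\big),
\qquad
\bar\theta^{(T)}=\frac1T\sum_{t=1}^T\theta^{(t)}. \tag{1}
$$
Here $\eta_t=\eta_0t^{-\beta}$ with $\eta_0>0$ and $\beta\in(1/2,1)$, and each call to $M$ uses fresh randomness.

### 1.1 Approach and results

We reprove the main convergence theorem of [2] (Theorem 3 there, Theorem 1 below), together with the privacy and accuracy guarantees for its mechanism. The new step is Lemma 2, which bounds the output norm of PrivUnit by $2/\gamma$. The optimal rate then follows by substituting the prescribed $\gamma$. We also replace the exact variance computation for the magnitude by a direct bound.

We use no lemma of [2]. The only theorem we import is the one that [2] also imports for this purpose, the central limit theorem of Polyak and Juditsky [8], which involves neither privacy nor any bound on the covariance. Section 2.3.1 compares hypotheses and records two corrections to the statements in [2].

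### 1.2 Why the normalization is the difficult step

Let $S$ be one coordinate of a uniform point on the sphere. The version of PrivUnit used in (1) has output norm $1/m$, where
$$
m=\tfrac12\,\mathbb E[S\mid S\ge\gamma]+\tfrac12\,\mathbb E[S\mid S<\gamma].
$$
The two terms have opposite signs, and for small $\gamma$ they nearly cancel. The proof in [2, Appendices C.2 and D] controls their sum over three ranges of $\varepsilon$, using a lower bound on $\mathbb E|S|$ and Stirling estimates for the measure of an equatorial band.

If $S$ is uniform on an interval, however, then $m=\gamma/2$ exactly, whatever the length of the interval. We show that the uniform law is the worst case among symmetric unimodal laws, so the dimension plays no part in this step. The tool, concavity of the distribution function, is the classical one behind Gauss's inequality (see [9]). We do not know of an earlier use of it for this normalization.

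## 2 Separated private mechanisms and their analysis

The mechanism of [2] releases the direction and the magnitude of a vector independently. We treat each in turn and then combine them. Throughout, $d\ge3$ and $\|\cdot\|$ is the Euclidean norm. Appendix A.2 covers $d=2$.

### 2.1 Privatizing the direction

Fix $u\in\mathbb S^{d-1}$, $\gamma\in(0,1)$, and $p\in[1/2,1)$. Let $W$ be uniform on $\mathbb S^{d-1}$. Then $S=\langle W,u\rangle$ has density
$$
f(t)=c_d(1-t^2)^{(d-3)/2},\qquad -1<t<1,
$$
which is even and nonincreasing on $[0,1)$. Write
$$
F(t)=\int_0^tf(s)\,ds,\qquad q=\mathbb P(S\ge\gamma)=\tfrac12-F(\gamma).
$$

> **Algorithm 1:** $\mathrm{PrivUnit}(u;\gamma,p)$ [2]. With probability $p$, draw $V$ uniformly from the cap $\{v\in\mathbb S^{d-1}:\langle v,u\rangle\ge\gamma\}$. Otherwise draw it uniformly from the rest of the sphere. Return $V/m$, where $m=\mathbb E\langle V,u\rangle$.

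The number $m$ does not depend on $u$. It is written in [2] in terms of incomplete beta functions, but we do not need that formula. Relative to the law of $W$, the density of $V$ is
$$
\frac pq\ \text{ on the cap},\qquad \frac{1-p}{1-q}\ \text{ off the cap}. \tag{2}
$$
As in [2], let $\gamma(\varepsilon)$ be the largest $\gamma\in(0,1)$ that satisfies at least one of
$$
\gamma\le\tanh(\varepsilon/2)\sqrt{\frac{\pi}{2(d-1)}}, \tag{3a}
$$
$$
\gamma^2\ge\frac2d\quad\text{and}\quad 6\gamma\sqrt d\,(1-\gamma^2)^{-(d-1)/2}\le e^\varepsilon. \tag{3b}
$$

#### 2.1.1 Privacy analysis

The first lemma is Theorem 1 of [2]. Nothing in the accuracy analysis depends on it. We keep the reduction in [2] to a lower bound on $q$, and obtain that bound from Wallis's integrals and the usual differentiation argument for Mills' ratio (cf. [7]).

**Lemma 1.** *If $\gamma$ satisfies (3a) or (3b), then $\mathrm{PrivUnit}(\cdot\,;\gamma,p)$ is $\big(\varepsilon+\log\frac p{1-p}\big)$-private.*

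*Proof.* By (2), it is enough to show that $q\ge1/(1+e^\varepsilon)$. The integrals $I_n=\int_{-\pi/2}^{\pi/2}\cos^n x\,dx$ decrease in $n$ and satisfy $I_{n-1}I_n=2\pi/n$. Since $c_d=1/I_{d-2}$, we get $d-2\le2\pi c_d^2\le d-1$.

Under (3a), $q\ge\frac12-c_d\gamma\ge\frac12-\frac12\tanh(\varepsilon/2)=1/(1+e^\varepsilon)$.

Under (3b), put $g(t)=(1-t^2)^{(d-1)/2}/t$. For $\gamma\le t<1$,
$$
-g'(t)=\big(d-2+t^{-2}\big)\frac{f(t)}{c_d}\le2\sqrt{d(d-2)}\,\frac{f(t)}{c_d}\le\sqrt{8\pi d}\,f(t),
$$
because $t^{-2}\le d/2\le\sqrt{d(d-2)}$. Integrating over $[\gamma,1]$ gives $g(\gamma)\le6\sqrt d\,q$, while (3b) gives $g(\gamma)\ge6\sqrt d\,e^{-\varepsilon}$. Hence $q\ge e^{-\varepsilon}$. ∎

#### 2.1.2 Bias and variance

The next lemma is the main step.

**Lemma 2.** *For all $\gamma\in(0,1)$ and $p\in[1/2,1)$, we have $m\ge\gamma/2$.*

*Proof.* The function $F$ is concave on $[0,1]$ and $F(0)=0$, so $S\ge\gamma F(S)/F(\gamma)$ whenever $S\ge\gamma$. Also, $F(S)$ is uniform on $[-\frac12,\frac12]$. Therefore
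$$
\mathbb E[S\,\mathbf 1\{S\ge\gamma\}]\ge\frac{\gamma}{\frac12-q}\int_{1/2-q}^{1/2}s\,ds=\frac\gamma2\cdot\frac{q(1-q)}{\frac12-q}.
$$
By (2) and $\mathbb E S=0$,
$$
m=\Big(\frac pq-\frac{1-p}{1-q}\Big)\mathbb E[S\,\mathbf 1\{S\ge\gamma\}]\ge\frac\gamma2\cdot\frac{p-q}{\frac12-q}\ge\frac\gamma2.\qquad∎
$$

When $d=3$ and $p=1/2$, equality holds for every $\gamma$.

**Proposition 1.** *Let $0<\varepsilon\le d$ and $Z_1=\mathrm{PrivUnit}(u;\gamma(\varepsilon),p)$. Then*
$$
\mathbb EZ_1=u,\qquad
\|Z_1\|^2\le\frac{64d}{\varepsilon\wedge\varepsilon^2},\qquad
\mathbb E[Z_1Z_1^\top]\preceq\frac{64d}{\varepsilon\wedge\varepsilon^2}\Big(uu^\top+\frac2dI\Big).
$$

*Proof.* We first check from the definition that $\gamma(\varepsilon)^2\ge(\varepsilon\wedge\varepsilon^2)/(16d)$.

- If $\varepsilon\le5$, then (3a) and $\tanh(\varepsilon/2)\ge(\varepsilon\wedge1)\tanh(1/2)$ give $\gamma(\varepsilon)^2\ge(\varepsilon\wedge1)^2/(3d)\ge(\varepsilon\wedge\varepsilon^2)/(15d)$.
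- If $\varepsilon\ge5$, then $\gamma^2=\varepsilon/(2d)\in[2/d,1/2]$ satisfies (3b), since $6\gamma\sqrt d=\sqrt{18\varepsilon}\le e^{\varepsilon/2}$ and $(1-\gamma^2)^{-(d-1)/2}\le e^{d\gamma^2}=e^{\varepsilon/2}$.

The norm bound now follows from Lemma 2, as $\|Z_1\|=1/m$.

The law of $V$ is invariant under all orthogonal maps that fix $u$. Hence $\mathbb EV=mu$ and $\mathbb E[VV^\top]=a\,uu^\top+b\,(I-uu^\top)$ for some $a,b\ge0$. Taking traces gives $a+(d-1)b=1$, so $a\le1$ and $b\le2/d$. This proves the other two claims. ∎

### 2.2 Privatizing the magnitude

The scalar mechanism of [2] rounds its input to a grid and applies randomized response [10]. We write the second step in its familiar form as a mixture with the uniform distribution. Set
$$
k=\lceil e^{\varepsilon/3}\rceil,\qquad\rho=\frac{e^\varepsilon-1}{e^\varepsilon+k}.
$$

> **Algorithm 2:** $\mathrm{ScalarDP}(r;\varepsilon)$ for $r\in[0,r_{\max}]$ [2]. Let $J=\lfloor kr/r_{\max}+\xi\rfloor$, with $\xi$ uniform on $[0,1)$. Independently of $\xi$, with probability $\rho$ set $Y=J/k$, and otherwise draw $Y$ uniformly from $\{0,\frac1k,\dots,1\}$. Return $\frac{r_{\max}}\rho\big(Y-\frac{1-\rho}2\big)$.

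**Lemma 3.** *For every $\varepsilon>0$, Algorithm 2 is $\varepsilon$-private, and its output $Z_2$ satisfies*
$$
\mathbb EZ_2=r,\qquad
\operatorname{Var}(Z_2)\le\sigma^2(\varepsilon):=\frac{36\,r_{\max}^2\,e^{-2\varepsilon/3}}{(1-e^{-\varepsilon})^2}.
$$

*Proof.* By scaling, take $r_{\max}=1$. Each value of $Y$ has probability between $1/(e^\varepsilon+k)$ and $e^\varepsilon/(e^\varepsilon+k)$, which gives privacy. Unbiasedness follows from $\mathbb EY=\rho r+(1-\rho)/2$. The error $|Y-r|$ is at most $1/k$ in the first branch and at most $1$ in the second, so
$$
\rho^2\operatorname{Var}(Z_2)\le\mathbb E(Y-r)^2\le\frac1{k^2}+\frac{k+1}{e^\varepsilon+k}\le4e^{-2\varepsilon/3}.
$$
Finally, $k\le2e^\varepsilon$ gives $\rho\ge(1-e^{-\varepsilon})/3$. ∎

### 2.3 Asymptotic analysis

Fix $0<\varepsilon_1\le d$ and $\varepsilon_2>0$, and write $\sigma^2=\sigma^2(\varepsilon_2)$. For $\|w\|\le r_{\max}$, let $u=w/\|w\|$, or a fixed unit vector if $w=0$. The mechanism in (1) is the product of independent factors
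$$
M(w)=\mathrm{PrivUnit}\big(u;\gamma(\varepsilon_1),\tfrac12\big)\cdot\mathrm{ScalarDP}(\|w\|;\varepsilon_2). \tag{4}
$$
It is bounded and unbiased. By Lemmas 1 and 3 it is $(\varepsilon_1+\varepsilon_2)$-private, because the likelihood ratios of the two factors multiply. We combine their second moments as in [2].

**Lemma 4.** *Let $g$ be a random vector with $\|g\|\le r_{\max}$, and let $\Sigma=\mathbb E[gg^\top]$. Then*
$$
\mathbb E[M(g)M(g)^\top]\preceq\frac{128d}{\varepsilon_1\wedge\varepsilon_1^2}\Big(\Sigma+\frac{\operatorname{tr}\Sigma}dI+\sigma^2I\Big).
$$

*Proof.* Condition on $g=w$. By Proposition 1, Lemma 3, and independence, the second moment matrix is at most $64d/(\varepsilon_1\wedge\varepsilon_1^2)$ times
$$
(\|w\|^2+\sigma^2)\Big(uu^\top+\frac2dI\Big)\preceq2\Big(ww^\top+\frac{\|w\|^2}dI+\sigma^2I\Big).
$$
Now average over $g$. ∎

To pass to the iterates we use the following regularity conditions.

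**(A1)** The risk $L$ is convex and differentiable, and near $\theta^\star$,
$$\nabla L(\theta)=H(\theta-\theta^\star)+O(\|\theta-\theta^\star\|^{1+\nu}),$$
where $H=\nabla^2L(\theta^\star)\succ0$, $\nu\in(0,1]$, and $\beta(1+\nu)>1$. (The case $\nu=1$ allows every $\beta\in(1/2,1)$.)

**(A2)** The gradients satisfy $\|\nabla\ell(\theta;x)\|\le r_{\max}$ and $\mathbb E\nabla\ell(\theta;X)=\nabla L(\theta)$. Almost surely, $\nabla\ell(\cdot\,;X)$ is continuous and nonzero at $\theta^\star$.

**Fact** (Polyak and Juditsky [8, Theorem 2]). *Assume (A1). Let $\omega,\omega_1,\omega_2,\dots$ be i.i.d., and let $G$ be bounded and measurable with $\mathbb EG(\theta,\omega)=\nabla L(\theta)$. Suppose that*
$$
\lim_{\theta\to\theta^\star}\mathbb E\|G(\theta,\omega)-G(\theta^\star,\omega)\|^2=0
\quad\text{and}\quad
\Gamma:=\mathbb E[G(\theta^\star,\omega)G(\theta^\star,\omega)^\top]\succ0.
$$
*Then the averages of $\theta^{(t+1)}=\theta^{(t)}-\eta_tG(\theta^{(t)},\omega_t)$ satisfy $\sqrt T(\bar\theta^{(T)}-\theta^\star)\xrightarrow{d}\mathsf N(0,H^{-1}\Gamma H^{-1})$.*

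This is the special case of their theorem with Lyapunov function $\|\theta-\theta^\star\|^2$ and leading noise term $G(\theta^\star,\omega_t)$.

**Theorem 1.** *Assume (A1) and (A2), and let $\Sigma_\star=\operatorname{Cov}(\nabla\ell(\theta^\star;X))$. For all $0<\varepsilon_1\le d$ and $\varepsilon_2>0$, the iteration (1) with the $(\varepsilon_1+\varepsilon_2)$-private mechanism (4) satisfies*
$$
\sqrt T\big(\bar\theta^{(T)}-\theta^\star\big)\xrightarrow{d}\mathsf N(0,\Sigma^{\rm priv}),
$$
*where*
$$
\Sigma^{\rm priv}\preceq\frac{128d}{\varepsilon_1\wedge\varepsilon_1^2}\,H^{-1}\Big(\Sigma_\star+\frac{\operatorname{tr}\Sigma_\star}dI+\sigma^2I\Big)H^{-1}. \tag{5}
$$
*If in addition*
$$
\varepsilon_2\ge\frac32\log\frac{d\,r_{\max}^2}{\operatorname{tr}\Sigma_\star}, \tag{6}
$$
*then, for a universal constant $C$,*
$$
\Sigma^{\rm priv}\preceq\frac{Cd}{\varepsilon_1\wedge\varepsilon_1^2}\,H^{-1}\Big(\Sigma_\star+\frac{\operatorname{tr}\Sigma_\star}dI\Big)H^{-1}. \tag{7}
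$$

*Proof.* We generate $M$ from a random seed whose law does not depend on the input. Algorithm 2 is already in this form. For Algorithm 1, take
$$
V=S'u+\sqrt{1-S'^2}\,\frac{N-\langle N,u\rangle u}{\|N-\langle N,u\rangle u\|},
$$
where $N$ is a standard Gaussian vector and $S'$ is an independent variable with the law of $\langle V,u\rangle$, which is the same for all $u$. For each fixed $w\ne0$, the map $M$ is then continuous at $w$ for almost every seed.

Let $\omega$ consist of $X$ and the seed, and let $G(\theta,\omega)=M(\nabla\ell(\theta;X))$. This is bounded and has mean $\nabla L(\theta)$. It is continuous in mean square at $\theta^\star$, by (A2) and bounded convergence. Also $\Gamma\succ0$, because $V$ has a positive density on the sphere and $\mathbb EZ_2^2\ge\|w\|^2>0$ for $w\neq0$. The Fact gives the normal limit with $\Sigma^{\rm priv}=H^{-1}\Gamma H^{-1}$. Since $\nabla\ell(\theta^\star;X)$ has mean zero, Lemma 4 gives (5).

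Finally, $\operatorname{tr}\Sigma_\star\le r_{\max}^2$, so (6) forces $\varepsilon_2\ge\frac32\log d\ge1$. Then
$$
\sigma^2\le100\,r_{\max}^2e^{-2\varepsilon_2/3}\le100\operatorname{tr}(\Sigma_\star)/d,
$$
and (7) follows. ∎

#### 2.3.1 Comparison with the original statement

**The magnitude budget.** Theorem 3 of [2] asserts (7) when $\lambda_{\min}=\lambda_{\min}(\Sigma_\star)>0$ and
$$
\varepsilon_2\ge\frac32\log\frac d{\varepsilon_1\lambda_{\min}}. \tag{8}
$$
Condition (8) depends on the units of the loss, and must be read in units where $r_{\max}\le1$. It then implies (6), because
$$
\frac{d\,r_{\max}^2}{\operatorname{tr}\Sigma_\star}\le\frac1{\lambda_{\min}}\le\frac d{\varepsilon_1\lambda_{\min}}.
$$
Theorem 1 therefore gives the same conclusion from a weaker requirement, and it allows singular $\Sigma_\star$. In arbitrary units, (8) and $\varepsilon_2\ge1$ give $\sigma^2\le100r_{\max}^2\lambda_{\min}$, so (5) yields (7) with $C=O(1+r_{\max}^2)$. Without a normalization, (8) does not imply (7) with a universal constant (Appendix A.1).

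**Regularity.** Conditions (A1) and (A2) spell out what is needed to apply [8]. The summary of that theorem in [2, Section 3.2] omits its global condition and its remainder condition. Continuity of the noise covariance is asserted there without proof, and nonzero gradients are implicit in the use of $\nabla\ell/\|\nabla\ell\|$. Lemma 4 requires only the gradient bound. A reader who takes the central limit theorem in the form given in [2] thus obtains (5) and (7) with no further regularity assumptions.

**Dimension.** The statements in [2] do not restrict $d$. When $d=2$ the covariance bound remains true, but (3a) no longer guarantees the stated privacy level (Appendix A.2).

## 3 Discussion and conclusion

The accuracy proof uses only two properties of the sphere: rotational symmetry and unimodality of a coordinate. Since Lemma 2 holds for all $\gamma$ and $p$, Proposition 1 also holds for every threshold above $\gamma(\varepsilon)$, including the exactly calibrated one with $q=1/(1+e^\varepsilon)$.

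The same lines contain the hemisphere estimate of [5]. Letting $\gamma\downarrow0$ in the bound $m\ge\frac\gamma2(p-q)/F(\gamma)$ gives $m\ge(p-\frac12)/(2c_d)$, which has order $(2p-1)/\sqrt d$. The repetition argument of [6] takes an estimate of this order as its input and then extends it to large $\varepsilon$. Keeping $\gamma$ positive covers all $\varepsilon\le d$ directly.

## A Boundary cases

Neither subsection is used in the proof of Theorem 1.

### A.1 Condition (8) needs a normalization

Take any problem satisfying (A1), (A2), and $\lambda_{\min}>0$, and multiply $\ell$ and $r_{\max}$ by $s>0$. This multiplies $H$ by $s$, and $\Sigma_\star$ and $\Gamma$ by $s^2$, so neither side of (7) changes. For large $s$, however, (8) holds for every $\varepsilon_2>0$.

Now let $\varepsilon_2\downarrow0$. In Algorithm 2, eventually $k=2$, while $\rho\to0$ and $\operatorname{Var}(Y)\to1/6$ uniformly in the input. Hence $\operatorname{tr}\Gamma=\mathbb E[Z_2^2]/m^2\to\infty$, and (7) fails for any fixed $C$.

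### A.2 Dimension two

On the circle, $q=\arccos(\gamma)/\pi$. Thus $\frac12-q=\arcsin(\gamma)/\pi\ge\gamma/\pi$, and $\mathbb E[S\,\mathbf 1\{S\ge\gamma\}]=\sin(\pi q)/\pi\ge2q/\pi$. The identity for $m$ in the proof of Lemma 2 gives
$$
m\ge\frac{\frac12-q}{q}\cdot\frac{2q}\pi\ge\frac{2\gamma}{\pi^2}\ge\frac\gamma5.
$$
With this in place of Lemma 2, the normal limit and the bounds (5) and (7) follow as before, with $800$ in place of $128$.

Lemma 1 is false for $d=2$. At $\varepsilon=2$ and $p=1/2$, equality in (3a) gives $\gamma\approx0.9545$. The likelihood ratio $(1-q)/q$ then exceeds $9$, whereas $e^2<8$.
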